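# A sharp threshold for estimating the number of colourings of a linear hypergraph from long lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give each of the $n$ vertices of a linear $r$-uniform hypergraph a list of $k$ colours, with colour-degree at most $\Delta$. For fixed $r$ and $\delta>0$, we estimate the number of proper colourings within a factor $1\pm\varepsilon$ in polynomial time, provided $k^{r-1}\ge(\mathrm e(r-1)+\delta)\Delta$ and $k\ge C\ln^r(n/\varepsilon)$. If $+\delta$ is replaced by $-\delta$, the problem is NP-hard, even for lists this long. Both statements are cases of a threshold theorem for constraints of bounded arity with polylogarithmically small normalised codegrees.

**Keywords.** Approximate counting, Computational threshold, Hypergraph colouring, Local lemma, Rapidly mixing Markov chains.

## 1 A simple sampling procedure

Let $G$ be an $r$-uniform hypergraph on $n$ vertices that is *linear*, meaning that two edges share at most one vertex. Each vertex has a list of $k$ colours. A choice of one colour from each list is *proper* if no edge is monochromatic. The *colour-degree* is at most $\Delta$ if, for every vertex $v$ and colour $c$, at most $\Delta$ edges through $v$ have $c$ in all their lists.

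Given a proper colouring of some set $U$ of vertices, we may update it as follows:

1. pick a vertex, and a colour from its list, uniformly at random;
2. if the vertex is in $U$, give it that colour, unless this creates a monochromatic edge.

To colour all of $G$, we add the vertices to $U$ one at a time. Each new vertex receives a random legal colour, and a batch of updates follows.

For graphs with identical lists, the update is the one studied by Jerrum [16], who proved rapid mixing for $k\ge2\Delta+1$ and asked how far the bound could be lowered. That question now has an answer. Mizgerd [17] proves rapid mixing for $k\ge\Delta+2$ and reports an independent proof by Shao and Shi; see also [4]. Counting is hard for even $k$ with $4\le k<\Delta$ [12].

For $r\ge3$, far fewer than $\Delta$ colours are needed, and the chain can have frozen states [10]. Frieze and Anastos [9] showed that it nevertheless samples $k$-colourings of linear hypergraphs from a random start when $k\ge\max\{C\log n,\,500r^3\Delta^{1/(r-1)}\}$. Methods based on the local lemma [8, 18] allow constant $k$, but ask for a higher power of $\Delta$. Some restriction such as linearity is needed, since for general hypergraphs hardness already appears at $\Delta$ of order $k^{r/2}$ [11].

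We show that, for lists of at least polylogarithmic length, the computational threshold in terms of colour-degree is asymptotically
$$k^{r-1}=\mathrm e\,(r-1)\,\Delta .$$
With more colours than this, the procedure above succeeds (Corollary 3). With fewer, approximate counting is NP-hard (Theorem 10). The algorithm handles every inverse polynomial error, but it is not an fpras in the strict sense, because the required list length grows with $\ln(1/\varepsilon)$.

## 2 Conflict systems and approximate counting

Nothing in the argument depends on the forbidden patterns being monochromatic, so we work more generally. Let $V=\{1,\dots,n\}$, and let $L_v$, for $v\in V$, be disjoint lists of $k$ *points* each. Put $N=nk$. A *conflict system* is a family of sets of points, called *conflicts*, each having between $2$ and $r$ points and at most one from any list. A *colouring of* $U\subseteq V$ is a set $\sigma=\{\sigma_v:v\in U\}$, with $\sigma_v\in L_v$, that contains no conflict. Write $\Omega_U$ for the set of these colourings and $\pi_U$ for the uniform distribution on it. In Section 1, points are vertex–colour pairs and conflicts are monochromatic edges.

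A conflict $K$ *blocks* its point $x$ in a set of points $Y$ if $K\setminus\{x\}\subseteq Y$. A point that is not blocked is *free*. Let $A_v(Y)$ be the set of free points of $L_v$, and let $a_v(Y)=|A_v(Y)|$. For $\sigma\in\Omega_U$, $v\in U$ and $x\in A_v(\sigma)$, replacing $\sigma_v$ by $x$ gives a colouring $\sigma^x$. The chain $M_U$ picks one of the $N$ points at random and makes this replacement if it can. It is symmetric, so $\pi_U$ is stationary. For $r=2$ it is the chain on independent transversals whose mixing time is asked about in [6].

A *profile* is a nonzero vector $(p_2,\dots,p_r)$ of non-negative reals. A system *obeys* the profile if each point lies in at most $p_sk^{s-1}$ conflicts of size $s$, for every $s$. Set
$$P(\lambda)=\sum_{s=2}^r p_s\lambda^{s-1}.$$
The profile is *subcritical* if $P(\lambda)<\ln\lambda$ for some $\lambda>1$, and *supercritical* if $P(\lambda)>\ln\lambda$ for all $\lambda\ge1$. For comparison, the counting form of the local lemma due to Wanless and Wood [19] gives a colouring of such a system when $P(\lambda)\le1-1/\lambda$ for some $\lambda>1$. Subcriticality is a strictly weaker requirement.

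Our codegree condition is the following. A system is *$\eta$-diffuse* if $k\ge1/\eta$ and

- (a) $\sum_{K\supsetneq S}k^{-|K\setminus S|}\le\eta$ for every set $S$ of at least two points;
- (b) $\sum_{K\ni x,\;K\cap L\ne\varnothing}k^{1-|K|}\le\eta$ for every point $x$ and list $L\not\ni x$.

For list colourings of a linear hypergraph each sum has at most one term, so the system is $(1/k)$-diffuse.

An *$\varepsilon$-estimate* of $|\Omega_V|$ is a random number lying between $(1-\varepsilon)|\Omega_V|$ and $(1+\varepsilon)|\Omega_V|$ with probability at least $3/4$. Distances between distributions are in total variation. Throughout, the profile is fixed, $0<\varepsilon\le1/2$, and
$$\Lambda=\ln(N/\varepsilon).$$

## 3 An approximation scheme below the threshold

The algorithm rests on the fact that $M_U$ mixes quickly from any start that is not too concentrated.

**Lemma 1** *For every subcritical profile there are constants $\lambda>1$ and $c,C>0$ with the following property. Suppose a system obeys the profile and is $c\Lambda^{-r}$-diffuse. Put $\xi=(\varepsilon/N)^4$ and $T=\lceil Cn\Lambda\rceil$. Then, for every $U\subseteq V$:*

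*(i) $\Omega_U$ is nonempty, and for $v\notin U$ and $\sigma\sim\pi_U$ we have $\mathbb E\,a_v(\sigma)\ge k/\lambda$ and $\Pr(a_v(\sigma)=0)\le\xi$;*

*(ii) from any initial distribution bounded pointwise by $2k\pi_U$, the chain $M_U$ is within distance $\xi$ of $\pi_U$ after $T$ steps.*

Sections 4 and 5 contain the proof. We first deduce the main result.

**Theorem 2** *Fix a subcritical profile, and let $c$ be as in Lemma 1. Given a $c\Lambda^{-r}$-diffuse system obeying the profile, an $\varepsilon$-estimate of $|\Omega_V|$ can be computed in time polynomial in $N$ and $1/\varepsilon$, using $O(n^4\varepsilon^{-2}\Lambda)$ Markov chain steps.*

**Proof** Use the subscript $i$ for the set $\{1,\dots,i\}$. Stage $i$ of the sampler receives $\sigma\in\Omega_{i-1}$, adds a uniformly random point of $A_i(\sigma)$, and runs $M_i$ for $T$ steps. It fails if $A_i(\sigma)$ is empty.

Suppose $\sigma\sim\pi_{i-1}$. Failure has probability at most $\xi$. Given success, each extended colouring has probability at most $2/|\Omega_{i-1}|\le2k/|\Omega_i|$, so Lemma 1(ii) applies. The stage therefore takes $\pi_{i-1}$ to within $2\xi$ of $\pi_i$. Errors in successive stages add, so we can sample from any $\pi_i$ within distance $2n\xi$, in at most $nT$ steps.

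As in [16], we write the answer as a product of ratios:
$$|\Omega_V|=\prod_{i=1}^n\frac{|\Omega_i|}{|\Omega_{i-1}|}=\prod_{i=1}^n\mathbb E_{\pi_{i-1}}a_i .$$
Estimate each factor by the mean of $J=\lceil10\lambda n/\varepsilon^2\rceil$ samples, all independent, and multiply. Since $0\le a_i\le k$ and $\mathbb Ea_i\ge k/\lambda$, one sample has relative variance at most $\lambda$. With exact samples the product is unbiased, and its relative variance is at most $(1+\lambda/J)^n-1\le\varepsilon^2/8$. Chebyshev's inequality bounds the failure probability by $1/8$. Using approximate samples adds at most $nJ\cdot2n\xi\le22\lambda/k^4$. This is below $1/8$, since taking $c$ small forces $k$ to be large. □

**Corollary 3** *For $r\ge2$ and $\delta>0$ there is a constant $C$ such that the following holds. If $k^{r-1}\ge(\mathrm e(r-1)+\delta)\Delta$ and $k\ge C\ln^r(n/\varepsilon)$, then an $\varepsilon$-estimate of the number of proper colourings of a linear $r$-uniform hypergraph, from lists of size $k$ and colour-degree at most $\Delta$, can be computed in polynomial time.*

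**Proof** The maximum of $\lambda^{1-r}\ln\lambda$ is $1/(\mathrm e(r-1))$. Hence the profile whose only nonzero entry is $p_r=1/(\mathrm e(r-1)+\delta)$ is subcritical. For large $C$ we have $1/k\le c\Lambda^{-r}$, and Theorem 2 applies. □

## 4 Typical colourings

We now show that almost all colourings leave many points free. We also show that a chain which keeps moderately many points free soon has more.

The function $\ln\lambda-P(\lambda)$ is strictly concave, is negative at $1$, and has a positive maximum. Choose $\lambda$ slightly to the left of that maximum, so that $P(\lambda)<\ln\lambda$ and $\lambda P'(\lambda)<1$. Then fix $\theta\in(0,1/4)$ so small that the numbers $y_s=p_s\lambda^{s-1}+\theta$ satisfy
$$\sum_s(s-1)y_s\le1-\theta,\qquad \lambda\exp\Big(-\sum_sy_s\Big)\ge1+4\theta. \tag{1}$$
Put
$$\eta=c\Lambda^{-r},\qquad a=\frac k\lambda,\qquad \ell=\frac{\sqrt c\,k}{\Lambda^2},\qquad b=\lceil a+\ell+1\rceil,\qquad h=\frac{r\ln k}{a}.$$
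For small $c$, the number $k$ is large, $\ell\ge1$, and $\ell/a$ is as small as we wish. In particular $b\le(1+\theta)a-\ell$.

Call a quantity *negligible* if, for each fixed $A$, it is at most $\mathrm e^{-A\Lambda}$ once $c$ is small enough in terms of $A$ and the profile. All such bounds will be uniform over systems, sets $U$ and initial states. Taking a square root, or multiplying by a fixed power of $N/\varepsilon$, preserves negligibility.

Given a set of points $Y$, a *link at $x$* is a pair $(K,z)$, where $K$ is a conflict containing the distinct points $x,z$, and $K\setminus\{x,z\}\subseteq Y$. The link has *size* $|K|$ and *end* $z$. Call $Y$ *sparse* if the following hold for $Y$ and for every set obtained by adding one point to it:

- at each point there are at most $(s-1)y_sa$ links of size $s$, for each $s$;
- at each point, at most $\ell$ links have their end in any given list.

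By (1), there are then at most $(1-\theta)a$ links at each point. Adding a point to a sparse set blocks at most $\ell$ further points of any list.

Call $Y$ *typical* if it is sparse and $a_v(Y)\ge(1+\theta)a$ for all $v\in V$. Subsets of a typical set are typical. These definitions always refer to the whole system, even when only $U$ is coloured.

The first estimate is a moment calculation in the manner of [15].

**Lemma 4** *If a random set $Y$ satisfies $\Pr(B\subseteq Y)\le a^{-|B|}$ for all sets $B$, then $Y$ is sparse except with negligible probability.*

**Proof** Fix $x$, the added point if any, and one of the link counts in the definition. Let $m=\lceil A\Lambda\rceil$, where $A$ is an arbitrary constant. Expand the $m$th moment of the count as a sum over sequences of pairs $(K,z)$, and expose the pairs in order. The moment is at most the $m$th power of
$$\max_{|W|\le rm}\ \sum_{(K,z)}a^{-|K\setminus(\{x,z\}\cup W)|}, \tag{2}$$
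where $W$ stands for the added point together with the points already required to be in $Y$.

Consider first the terms in which $K\setminus\{x,z\}$ meets $W$. Let $S$ consist of $x$ and this intersection. Then $|S|\ge2$ and $K\supsetneq S$, and the term is at most $\lambda^rk\cdot k^{-|K\setminus S|}$. There are at most $(rm)^{r-2}$ choices of $S$, and at most $r$ choices of $z$ in $K$. By (a), these terms total at most $r(rm)^{r-2}\lambda^rk\eta$. This is $O_A(\sqrt c\,\ell)$, and hence at most $\ell/6$ for small $c$.

The remaining terms total at most $(s-1)p_s\lambda^{s-1}a$ when we count links of size $s$. By (b), they total at most $\lambda^rk\eta\le\ell/6$ when we count links ending in one list. In either case (2) is at most $1-\theta/2$ times the permitted value of the count. Markov's inequality bounds the failure probability by $\mathrm e^{-\theta m/2}$, and there are only polynomially many counts. □

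Let $(X_t)$ be the continuous-time version of $M_U$, in which every point is proposed at rate $1$. We shall use the elementary bound
$$\Pr(X_t\in\mathcal S\text{ for some }t\le h)\le\Pr(X_h\in\mathcal S)+N\int_0^h\Pr(X_t\in\mathcal S)\,dt, \tag{3}$$
obtained by counting jumps out of states in $\mathcal S$.

Define the *deficit* $D_v(\sigma)=\max\{0,\,b-a_v(\sigma)\}$. Let $d_{vw}(\sigma)$ be the number of links at $\sigma_v$ that end in $L_w$. The next lemma says that a shortage of free points can almost always be blamed on earlier deficits. It is a burn-in estimate in the spirit of Dyer and Frieze [7]. The test function comes from the immigration–death process used in Barbour's form of Stein's method [3].

**Lemma 5** *Fix $w\in V$ and any initial state in $\Omega_U$. Except with negligible probability, either some $X_t$ with $t\le h$ is not sparse, or*
$$a_w(X_h)\ge(1+\theta)a-\int_0^h\mathrm e^{-a(h-t)}\sum_{v\in U}D_v(X_t)\,d_{vw}(X_t)\,dt. \tag{4}$$

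**Proof** Put $q_s=q_s(t)=\mathrm e^{-(s-1)a(h-t)}$. For $x\in L_w$ define
$$\psi_x(t,\sigma)=\exp\Big(-\sum_sy_s(1-q_s)\Big)\prod_{K\text{ blocking }x}(1-q_{|K|}),$$
and let $\Psi=\sum_{x\in L_w}\psi_x$. Then $\Psi(h,\sigma)=a_w(\sigma)$. At time $0$ each $q_s$ is at most $k^{-r}$, and $x$ lies in at most $P(1)k^{r-1}$ conflicts. So (1) gives $\Psi(0,\sigma)\ge(1+2\theta)a$.

Write $\psi_x^K$ for $\psi_x$ with the factor of $K$ omitted. Then
$$\partial_t\psi_x=\psi_x\sum_s(s-1)y_saq_s-\sum_{K\text{ blocking }x}(|K|-1)\,a\,q_{|K|}\psi_x^K. \tag{5}$$

Let $\sigma$ be sparse, and consider a move replacing $\sigma_v$ by $z$. A conflict $K$ can start to block $x$ only if $(K,z)$ is a link at $x$. The move therefore lowers $\psi_x$ by at most $\psi_x\sum q_{|K|}$, summed over those links. Over all moves, the decreases total at most the first term of (5).

If $z$ ends no link at $x$, the move creates no blocking conflict and removes those through $\sigma_v$. It then raises $\psi_x$ by at least $\sum q_{|K|}\psi_x^K$, summed over the removed conflicts. There are at least $a_v-1-\ell\ge a-D_v$ such moves at $v$. Each blocking conflict $K$ can be removed at $|K|-1$ different vertices, so these increases cancel the second term of (5), apart from the deficits. Since $q_{|K|}\psi_x^K\le\mathrm e^{-a(h-t)}$, summing over $x$ shows that the total drift of $\Psi(t,X_t)$ at a sparse state is at least
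$$-\mathrm e^{-a(h-t)}\sum_{v\in U}D_vd_{vw}.$$

It remains to control the martingale part of $\Psi(t,X_t)$, stopped on reaching a state that is not sparse. A move affects $\psi_x$ only if $x$ ends a link at $\sigma_v$ or at $z$. Hence jumps have size at most $2\ell$.

For fixed $x$, the decreases over all moves total at most $a$. To bound the increases, mark each blocking conflict $K$ independently with probability $q_{|K|}$. A move at $v$ raises $\psi_x$ by at most the probability that some conflict is marked and all marked conflicts contain $\sigma_v$. Any marking has this property for at most $r-1$ vertices, so the increases total at most $(r-1)k$.

The absolute jumps of $\Psi$ thus sum to at most $rk^2$ over all moves. The predictable quadratic variation is at most $2\ell rk^2h=O(\sqrt c\,k^2/\Lambda)$.

A martingale starting at $0$, with jumps of size at most $j$ and predictable quadratic variation at most $v_0$, falls below $-u$ with probability at most $\exp(-u^2/(2v_0+2ju))$ [13]. With $u=\theta a$ this is $\exp(-\Omega(\Lambda/\sqrt c))$, which is negligible. This gives (4). □

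**Lemma 6** *For every $U$, the set $\Omega_U$ is nonempty, and $\sigma\sim\pi_U$ is typical except with negligible probability. Moreover $|\Omega_{U\cup\{v\}}|\ge a|\Omega_U|$ for $v\notin U$.*

**Proof** We use induction on $|U|$. Only the last assertion is carried from one step to the next, so errors do not accumulate.

Applied to proper subsets of $U$, that assertion shows that $\Omega_U\ne\varnothing$. It also shows that, for any colouring $B$ of a set $W\subseteq U$,
$$\pi_U(B\subseteq\sigma)\le|\Omega_{U\setminus W}|/|\Omega_U|\le a^{-|B|}.$$
Other sets $B$ have probability zero. Start $(X_t)$ from $\pi_U$. By Lemma 4, (3) and Lemma 5, outside an event of negligible probability the chain is sparse up to time $h$ and (4) holds for every $w$.

Let $D=\sum_{v\in U}D_v$. When (4) holds, $D_w(X_h)$ is at most the integral appearing there. At sparse states $\sum_wd_{vw}\le(1-\theta)a$. Thus, outside the exceptional event,
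$$D(X_h)\le(1-\theta)\,a\int_0^h\mathrm e^{-a(h-t)}D(X_t)\,dt.$$
Since $D\le N$ always, stationarity gives $\mathbb ED\le(1-\theta)\mathbb ED$ plus a negligible term. So $\mathbb ED$ is negligible.

As $D$ is a non-negative integer, (3) shows that $D(X_t)=0$ throughout $[0,h]$, except with negligible probability. Then (4) makes $X_h$ typical. Finally, $|\Omega_{U\cup\{v\}}|/|\Omega_U|=\mathbb E_{\pi_U}a_v\ge a$. □

Let $\mathcal G$ be the set of typical states of $\Omega_U$. Let $\mathcal D\supseteq\mathcal G$ be the set of states with $a_v\ge b$ for all $v\in U$.

**Lemma 7** *From any state of $\mathcal D$, the probability that $(X_t)$ stays in $\mathcal D$ until time $2h$ and has $X_{2h}\notin\mathcal G$ is negligible.*

**Proof** Kill the chain when it leaves $\mathcal D$. Let $F_B(t)$ be the probability that it is alive at time $t$ and $B\subseteq X_t$. While it is alive, a point enters at rate at most $1$ and leaves at rate at least $b-1\ge a+1$. Hence
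$$F_B'\le\sum_{z\in B}F_{B\setminus\{z\}}-|B|(a+1)F_B.$$
Induction on $|B|$ gives $F_B\le u^{|B|}$, where $u'=1-(a+1)u$ and $u(0)=1$. For $t\ge h$ we have $u(t)\le1/(a+1)+k^{-r}\le1/a$.

Apply Lemma 4, representing a killed chain by the empty set, and then the argument for (3). It is negligibly likely that the chain survives and visits a non-sparse state during $[h,2h]$. Now use Lemma 5 on this interval. On survival, all deficits are zero. □

## 5 Rapid mixing

Frozen states rule out a spectral gap for $M_U$ in general. We shall instead find a gap above the lowest eigenvalue of the chain killed outside $\mathcal D$.

Fix $U$. In this section, sums over vertices and points are restricted to $U$ and its lists. Norms use counting measure unless stated otherwise. For $f:\Omega_U\to\mathbb R$ and free $x$, put
$$\nabla_xf(\sigma)=f(\sigma^x)-f(\sigma),\qquad g_v(\sigma)=f(\sigma)-\frac1{a_v}\sum_{x\in A_v}f(\sigma^x).$$
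Define
$$Hf=-\sum_{x\text{ free}}\nabla_xf=\sum_va_vg_v.$$
The map $f\mapsto g_v$ is an orthogonal projection that commutes with multiplication by $a_v$. So $0\le H\le N$, and
$$\mathcal E(f):=\langle f,Hf\rangle=\sum_{\sigma,v}a_vg_v^2=\tfrac12\sum_{\sigma,x}(\nabla_xf)^2.$$
The transition matrix of $M_U$ is $I-H/N$.

The next lemma uses the method of Bakry and Émery [2], in the discrete form of Boudou, Caputo, Dai Pra and Posta [5]. Expanding the square of a generator is also central to [4, 17].

**Lemma 8** *Let $\gamma=\theta a/2$. If $f$ vanishes outside $\mathcal G$, then $\|Hf\|^2\ge\gamma\,\mathcal E(f)$.*

**Proof** Write $\mathcal E=\mathcal E(f)$. The quantities $\nabla_xf(\sigma)$, $g_v(\sigma)$ and $g_v(\sigma^x)$, for $x\in A_v$, vanish unless $\sigma$ is within one move of $\mathcal G$. Such a state satisfies both link bounds and has $a_v\ge b$ for all $v$.

Write $x\sim z$ if $z$ ends a link at $x$. This relation is symmetric. Between $L_u$ and $L_v$ it does not depend on $\sigma_u$ or $\sigma_v$. Two free points in different lists can be inserted together exactly when $x\not\sim z$.

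Expand $\|Hf\|^2=\sum_\sigma\sum_{x,z}\nabla_xf\,\nabla_zf$, over ordered pairs of free points. Pairs in the same list contribute $\sum a_v^2g_v^2\ge a\mathcal E$. For $x\not\sim z$ in different lists, the states $\sigma,\sigma^x,\sigma^z,\sigma^{xz}$ form a square. Averaging over its corners shows that these pairs contribute
$$Q=\tfrac14\sum_{\sigma}\sum_{x,z}\big(f(\sigma^{xz})-f(\sigma^x)-f(\sigma^z)+f(\sigma)\big)^2,$$
the inner sum being over the same pairs.

For the remaining pairs, consider vectors indexed by $(\sigma,x)$ with $x$ free. For $x\in A_v$, let
$$g^+(\sigma,x)=g_v(\sigma^x),\qquad g^-(\sigma,x)=g_v(\sigma),\qquad \nabla=g^+-g^-.$$
Then $\|g^+\|^2=\mathcal E$ and $\|\nabla\|^2=2\mathcal E$. Let $\Gamma$ act, for each $\sigma$, as the adjacency matrix of $\sim$ on free points. On the states that matter its norm is at most $(1-\theta)a$. The remaining contribution is
$$\langle\nabla,\Gamma\nabla\rangle=\langle g^+,\Gamma g^+\rangle-2\langle g^-,\Gamma\nabla\rangle-\langle g^-,\Gamma g^-\rangle. \tag{6}$$
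The first term is at least $-(1-\theta)a\mathcal E$. We show that the other two cost at most $Q+O(\ell)\mathcal E$.

*A cancellation estimate.* Write $\rho=\sigma\setminus\{\sigma_u\}$. Let $\omega(u,\rho,z)\in[0,\ell]$ be weights on the points $z\notin L_u$ that are free for $\rho$, with $\sum_z\omega\le k^2$. Set
$$R(\omega)=\sum_{\sigma,u}\ \sum_{z\notin L_u\text{ free for }\sigma}\omega(u,\rho,z)\,g_u(\sigma)\,\nabla_zf(\sigma).$$
Only typical $\rho$ contribute, so the weights need only be defined for these. We claim that
$$|R(\omega)|\le\lambda\sqrt{2\ell\,\mathcal EQ}+2\ell\mathcal E. \tag{7}$$

Fix $u$ and $\rho$. Put $B=A_u(\rho)$ and $g(x)=g_u(\rho\cup\{x\})$, so that $g$ sums to zero on $B$. The point $z$ stays free on adding $x$ exactly when $x$ belongs to $B_z=\{x\in B:x\not\sim z\}$, and $|B_z|\ge a$. On $B_z$ define $\varphi_z(x)=\nabla_zf(\rho\cup\{x\})$, and let $\bar\varphi_z$ be its mean. Then
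$$\sum_{x\in B_z}g(x)\varphi_z(x)=\sum_{x\in B_z}g(x)\big(\varphi_z(x)-\bar\varphi_z\big)-\bar\varphi_z\sum_{x\in B,\ x\sim z}g(x). \tag{8}$$
Multiply by $\omega$ and sum over $u,\rho,z$. For the first term on the right, use Cauchy–Schwarz with
$$\sum_{u,\rho}\|g\|^2\le\frac{\mathcal E}a,\qquad\sum_z\frac{\omega^2}{|B_z|}\le\frac{\ell k^2}a,\qquad\sum_{u,\rho,z}|B_z|\,\|\varphi_z-\bar\varphi_z\|^2\le2Q.$$
The last bound holds because its summand equals $\frac12\sum_{x,x'\in B_z}(\varphi_z(x)-\varphi_z(x'))^2$. The result is at most $\lambda\sqrt{2\ell\mathcal EQ}$. The second term of (8) contributes at most
$$\frac\ell a\big\langle|g^+|,\Gamma|\nabla|\big\rangle\le2\ell\mathcal E$$
in absolute value. This proves (7).

*The last two terms of (6).* Let $\omega_1(u,\rho,z)$ count the points $x\in A_u$ with $x\sim z$. These weights are admissible, and $\langle g^-,\Gamma\nabla\rangle=R(\omega_1)$.

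For $z\in L_v$, let $\omega_2(u,\rho,z)$ be the average of $\omega_1(u,\rho,\cdot)$ over $A_v(\rho)$. These weights are admissible too. Let $\nu_{uv}=|A_v(\rho)\setminus A_v(\sigma)|$. We have $\sum_{z\in A_v(\sigma)}\nabla_zf=-a_vg_v$, and $\omega_1-\omega_2$ sums to zero on $A_v(\rho)$. It follows that
$$\big|\langle g^-,\Gamma g^-\rangle+R(\omega_2)\big|\le\ell\sum_\sigma\sum_{u\ne v}\nu_{uv}|g_u||g_v|.$$
A point freed by erasing $\sigma_u$ ends a link at $\sigma_u$, so $\sum_v\nu_{uv}\le k$. A blocked point can be freed by at most $r-1$ different single erasures, so $\sum_u\nu_{uv}\le(r-1)k$. The right side is therefore at most $\ell rk\sum_{\sigma,v}g_v^2\le r\lambda\ell\mathcal E$.

Finally, $3\lambda\sqrt{2\ell\mathcal EQ}\le Q+5\lambda^2\ell\mathcal E$. Collecting terms gives
$$\|Hf\|^2\ge\big(\theta a-(5\lambda^2+r\lambda+6)\ell\big)\mathcal E\ge\gamma\mathcal E.\qquad\square$$

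Let $H_{\mathcal D}$ be the principal submatrix of $H$ indexed by $\mathcal D$, so that $\exp(-tH_{\mathcal D})$ is the transition matrix of the killed chain. As in the theory of metastability [20], its very small eigenvalues correspond to regions that the chain is slow to leave. We show that there cannot be two of them.

**Lemma 9** *For every $U$, at most one eigenvalue of $H_{\mathcal D}$, counted with multiplicity, is at most $\gamma/2$.*

**Proof** Let $\phi$ be a unit eigenvector with eigenvalue $\mu\le\gamma/2$. The matrix $\mathbf 1_{\mathcal D\setminus\mathcal G}\exp(-2hH_{\mathcal D})$ has non-negative entries and row sums at most $1$. By symmetry and Lemma 7, its column sums are negligible. Its operator norm is at most the geometric mean of these two bounds. Since $\mathrm e^{2h\mu}\le k^r$, the number $\zeta=\|\phi\mathbf 1_{\mathcal D\setminus\mathcal G}\|$ is negligible.

Put $f=\phi\mathbf 1_{\mathcal G}$. States adjacent to $\mathcal G$ lie in $\mathcal D$, so $Hf=H_{\mathcal D}f$. Consequently $\|Hf\|\le\mu+N\zeta$ and $\mathcal E(f)\ge\mu-2N\zeta$. Lemma 8 gives
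$$(\mu+N\zeta)^2\ge\gamma(\mu-2N\zeta).$$
With $\mu\le\gamma/2$ and $N\zeta\le\gamma$, this forces $\mu\le8N\zeta$. Thus every eigenvalue that is at most $\gamma/2$ is negligible.

Now use induction on $|U|$; the case $U=\varnothing$ has only one state. Suppose there are two such eigenvalues. Restricting the span of their eigenvectors to $\mathcal G$ gives a two-dimensional space of functions $f$ for which $\mathcal E(f)/\|f\|^2$ is negligible.

Choose $v\in U$. For $\rho\in\Omega_{U\setminus\{v\}}$, let $\bar f(\rho)$ be the average of $f(\rho\cup\{x\})$ over $x\in A_v(\rho)$, or zero if that set is empty. The map $f\mapsto\bar f$ is linear, and $\bar f$ is supported on typical states. Also
$$\|f\|^2\le k\|\bar f\|^2+\|g_v\|^2\le k\|\bar f\|^2+\mathcal E(f),$$
so $\|\bar f\|^2\ge\|f\|^2/(2k)$.

Suppose $\rho,\rho'$ differ by one move and at least one is typical. Then they have a common free point $x\in L_v$, and
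$$\bar f(\rho)-\bar f(\rho')=\big[f(\rho\cup\{x\})-f(\rho'\cup\{x\})\big]-g_v(\rho\cup\{x\})+g_v(\rho'\cup\{x\}).$$
Square, and sum over these pairs. Each state has at most $N$ neighbours, so
$$\mathcal E(\bar f)\le3\mathcal E(f)+3N\|g_v\|^2\le6N\mathcal E(f).$$
We have found a two-dimensional space for $U\setminus\{v\}$ on which the Rayleigh quotient is negligible, and so below $\gamma/2$. By the min–max principle this contradicts the induction hypothesis. □

**Proof of Lemma 1** Part (i) follows from Lemma 6.

For (ii), take $C=24\lambda/\theta$, so that $(1-\gamma/(2N))^T\le\mathrm e^{-6\Lambda}$. Let $f_0\le2k$ be the initial density with respect to $\pi_U$, and let $f_T$ be the density after $T$ steps. The chain visits the complement of $\mathcal D$ with probability at most $2k(T+1)\pi_U(\Omega_U\setminus\mathcal D)$. Killing it on such a visit changes $f_T$ by at most this amount in $L^1(\pi_U)$.

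Let $\phi\ge0$ be an eigenvector for the least eigenvalue of $H_{\mathcal D}$. By Lemma 9, the killed chain contracts the orthogonal complement of $\phi$ by a factor $\mathrm e^{-6\Lambda}$ in $T$ steps. Hence $f_T$ is within
$$\beta=2k\big((T+1)\pi_U(\Omega_U\setminus\mathcal D)+\mathrm e^{-6\Lambda}\big)$$
of a non-negative multiple of $\phi$, in $L^1(\pi_U)$.

Taking $f_0=1$ shows that the same holds for the constant function $1$. Both $f_T$ and $1$ have mean one, so the two multiples are within $2\beta$ of each other. Therefore $\|f_T-1\|_{L^1(\pi_U)}\le4\beta$. The variation distance is at most $2\beta$, which by Lemma 6 is at most $\xi$ when $c$ is small. □

## 6 Hardness above the threshold

Below the threshold, no point has probability greater than $\lambda/k$. Above it, a tree-like gadget can make one point almost certain. Related recursive constructions are used in [14] to destroy independent transversals.

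**Theorem 10** *Fix a supercritical profile. It is NP-hard to approximate within a factor of $2$ the number of proper list colourings of a linear hypergraph whose conflict system obeys the profile. This holds for every sufficiently large fixed $k$. For every fixed $A>0$, it also holds on instances with $k\ge\ln^An$.*

**Proof** The polynomial $P$ grows at least linearly, so there is $\kappa\in(0,1)$ with
$$(1-\kappa)P(\lambda)\ge\ln\lambda+\kappa\qquad\text{for all }\lambda\ge1. \tag{9}$$
Put $\Delta_s=\lfloor p_sk^{s-1}\rfloor$. For large $k$ this is at least $(1-\kappa)p_sk^{s-1}$.

We build rooted gadgets $G_j$. The root's list has one *special* colour and $k-1$ ordinary colours. The gadget $G_0$ is a single vertex. To build $G_{j+1}$, take a new root. For each of its ordinary colours and each $s$, attach $\Delta_s$ edges of size $s$. Each edge consists of the new root and the roots of $s-1$ fresh copies of $G_j$, and the special colour of those copies is the given ordinary colour. All other colours in the copies are new. The result is linear and obeys the profile, and the root's special colour lies in no conflict.

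Let $\alpha_j$ be the probability that the root of $G_j$ takes its special colour, and let $\beta_j=\alpha_j/(1-\alpha_j)$. Put $\lambda_j=k\alpha_j$, so that $\lambda_0=1$. Before the new edges are imposed the copies are independent, so
$$\beta_{j+1}=\frac1{k-1}\prod_s(1-\alpha_j^{s-1})^{-\Delta_s}\ge\frac1k\exp\big((1-\kappa)P(\lambda_j)\big). \tag{10}$$

As long as $\beta_{j+1}\le\kappa/2$, inequalities (9) and (10) give $\lambda_{j+1}\ge\mathrm e^{\kappa/2}\lambda_j$. Once $\lambda_j$ exceeds a constant depending on the profile, (10) also gives $\lambda_{j+1}\ge\lambda_j^2$ in this range. Since $\lambda_j\le k$, we reach $\beta_j>\kappa/2$ within $O(\ln\ln k)$ levels. One further level gives a gadget whose odds $\beta$ are at least $\mathrm e^{\Omega(k)}/k$. Its size is $k^{O(\ln\ln k)}$. Both $\beta$ and the number $W$ of its colourings with an ordinary root colour can be computed recursively, in time polynomial in that size.

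Now let $F$ be a cubic graph on $m$ vertices, with vertex cover number $\tau\ge m/2$. It is NP-hard to approximate $\tau$ within some fixed ratio greater than $1$ [1]. Choose $s$ with $p_s>0$, so that $\Delta_s\ge3$ for large $k$.

Take one gadget for each vertex of $F$, and $s-2$ more for each edge. Give all their roots the same special colour, with no other colours shared between gadgets. For each edge of $F$, join the $s$ associated roots by a hyperedge. The resulting hypergraph is linear and obeys the profile. It has $R\le2rm$ gadgets.

In a proper colouring, the roots with ordinary colours must meet all the new hyperedges. The smallest set of roots that does so has size $\tau$. Hence the number $Z$ of colourings satisfies
$$W^R\beta^{R-\tau}\le Z\le2^RW^R\beta^{R-\tau}.$$
Knowing $Z$ within a factor of $2$ determines $\tau$ within an additive error $(R+2)/\log_2\beta$. For large $k$ this is an arbitrarily small fraction of $m$, which proves the claim for fixed $k$.

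For the last assertion, take $k=\lceil\ln^{A+1}m\rceil$. The gadgets have size $m^{o(1)}$, so $n=m^{1+o(1)}$, and $k\ge\ln^An$ for large $m$. □

With $A=r+1$ and $\varepsilon=1/2$, these instances are $c\Lambda^{-r}$-diffuse for any fixed $c$, once $m$ is large. Theorems 2 and 10 therefore apply under the same codegree condition. In particular, the constant $\mathrm e(r-1)$ in Corollary 3 cannot be lowered unless RP = NP.

## 7 Open questions

The main limitation of Theorem 2 is the lower bound on list length. We do not know whether subcritical profiles admit an fpras when $k$ is a large constant. For $r\ge3$, a random colouring may then contain frozen regions, so single-vertex updates would have to be supplemented by larger moves. We also leave open the critical profiles, for which $P$ is tangent to the logarithm.

The gadgets of Section 6 need different lists at different vertices. For a common list of $k$ colours, Corollary 3 applies but Theorem 10 does not, and symmetry fixes every marginal at $1/k$. For graphs, a common list moves the threshold down to $k\approx\Delta$. The corresponding constant for linear hypergraphs remains to be found.

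Finally, condition (b) makes the number of free points in a list concentrated. Without it, as for general independent transversals [6], the argument of Section 4 fails. We do not know whether the threshold itself changes.
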